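# Penalties without False Local Minima for a Nonlinear Network Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasibility of a gas or water network with fixed settings of its active elements can be tested by adding a slack to each pressure loss equation and minimizing a penalty, subject to flow conservation and bounds on flows and potentials. This problem is nonconvex, so a local solver may be trapped at a positive value although the network is feasible. Under mild smoothness and monotonicity assumptions, we characterize the penalties for which no feasible network has a trap. The criterion is one inequality on single arcs. For the law $\alpha q|q|^k$ with $k>0$ and arbitrary flow ranges, a trap-free function of the slack $\Delta$ exists if and only if $k\le 2$, and it is unique up to a factor common to all arcs. For gas ($k=1$) it is $|\Delta|^{3/2}/\sqrt{\alpha}$. The usual penalty $|\Delta|$ is trap-free on all gas networks with flows confined to $[L,U]$, $0\le L<U$, if and only if $U\le 3L$. The squared slack is trap-free for the class of all $C^1$ laws with slopes in $[\lambda,\Lambda]$, $\lambda>0$, if and only if $\Lambda\le 9\lambda$.

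**Keywords:** Nonlinear Network Flow; Relaxations; Local Minima; Certificates of Infeasibility.

## 1 Introduction

A stationary flow in a gas or water network satisfies three kinds of constraints: bounds, flow conservation, and a nonlinear law that couples the flow on an arc to the potentials at its ends. Branch-and-bound methods for such networks have to decide many times whether these constraints are compatible. Fügenschuh and Humpola [3] (see also [4]) relax each kind in turn and minimize the sum of the slacks. They solve the first two relaxations with a local solver. They discard the third, the relaxation of the coupling constraints, after exhibiting an instance with two KKT points of different value.

That instance is infeasible, and both KKT points correctly report a positive slack. To prune a node one does not need the global optimum. It suffices that *feasible* instances have no local minima of positive value. We therefore ask: for which penalties does the third relaxation have this property on every network?

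The known guarantees rest on convexity. Cherry [1], Maugis [6] and Collins et al. [2] compute the flow and the potentials from convex energy minimization problems. Misra et al. [8] and Tasseff et al. [11] use the duality gap of these problems to describe feasibility by convex constraints. This gap is a trap-free penalty, but for a nonlinear law it is not a function of the slack. Singh and Kekatos [9] prove exactness of a different, mixed-integer convex relaxation under conditions that include non-overlapping cycles. We know of no earlier characterization of the trap-free penalties. Since feasibility can already be decided by convex programming, our aim is this characterization, not a better complexity bound.

We first show that the relaxation of [3] can indeed fail, on a feasible passive network with four nodes. We then prove that a family of penalties is trap-free on all networks if and only if it satisfies one inequality on single arcs, with three multipliers common to all arcs. If the inequality holds, it gives an explicit descent path to a solution. If it fails, we construct a passive, strictly feasible network with a trap. Throughout, parallel arcs are allowed, the settings of active elements are fixed, and the penalties satisfy the assumptions of Section 3.1.

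Next we solve the inequality for the law $\alpha q|q|^k$, $k>0$, with arbitrary flow ranges. Among all functions of the slack, only

$$\frac{k+1}{k+2}\,\alpha^{-1/(k+1)}\,|\Delta|^{(k+2)/(k+1)}$$

can be trap-free, up to a common factor, and it is trap-free exactly when $k\le2$. This covers gas ($k=1$) and water ($k=0.852$). The function itself is familiar: applied to potential differences, it gives the convex dual energy [2, 9]. Applied to slacks it gives a nonconvex problem. Nevertheless, the objective decreases strictly along the segment from any non-solution to any solution.

Finally, we determine sharp thresholds for the two customary penalties. The sum of absolute slacks tolerates a ratio of $3$ between the flow bounds of gas pipes. The sum of squared slacks tolerates a ratio of $9$ between the slopes of general laws.

Two proof ideas are borrowed. The multiplier for Tellegen's identity [12] is an instance of the S-procedure, and our necessity proof is in the spirit of the losslessness theorem of Megretski and Treil [7]. Lemma 1 is a finite-dimensional version of an argument of Kohn and Sternberg [5].

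## 2 Mathematical Background

### 2.1 Traps

Let $f\ge0$ be continuous on a compact set $P$. A point $z\in P$ with $f(z)>0$ is a *trap* if it has a relatively open neighborhood $O$ such that $f\ge f(z)$ on $O$ and $f>f(z)$ on the relative boundary $\partial O$. A trap is a local minimizer, and no continuous path along which $f$ is nonincreasing leads from it to a zero of $f$. Every strict local minimizer of positive value is a trap.

**Lemma 1.** *Let $z$ be a trap of $f$ on $P$. For $N\in\mathbb N$ let $f_N\ge0$ be continuous on a compact set $P_N$, and let $R_N:P_N\to P$ be continuous. Assume the following.*

1. *There are $z_N\in P_N$ with $R_N(z_N)\to z$ and $f_N(z_N)\to f(z)$.*
2. *If $u_N\in P_N$ and, along a subsequence, $f_N(u_N)$ is bounded and $R_N(u_N)\to u$, then $\liminf f_N(u_N)\ge f(u)$ along this subsequence.*

*Then $f_N$ has a trap for all large $N$.*

Proof: Let $O$ be as in the definition, and let $m:=\min_{\partial O}f>f(z)$, where $\min\emptyset=\infty$. The set $O_N:=R_N^{-1}(O)$ is open and contains $z_N$ for large $N$. Its closure is mapped into $\overline O$ and its boundary into $\partial O$. Assumption 2 and compactness give

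$$\liminf_N\ \min_{\partial O_N}f_N\ge m,\qquad \liminf_N\ \min_{\overline{O_N}}f_N\ge f(z)>0 .$$

Since $f_N(z_N)\to f(z)<m$, a minimizer of $f_N$ on $\overline{O_N}$ is a trap for large $N$. □

### 2.2 Tellegen's Identity

Let $x$ be a circulation in a directed graph $(V,E)$, and let $p\in\mathbb R^V$. Collecting the terms at each node shows

$$\sum_{e=(v,w)\in E}x_e\,(p_v-p_w)=0. \tag{2.1}$$

## 3 Relaxation of the Coupling Constraints

### 3.1 Arc Types

An *arc type* is a triple $(I,\Phi,\rho)$. The *flow range* $I\subseteq\mathbb R$ is a closed interval with nonempty interior. The *law* $\Phi:I\to\mathbb R$ is continuous and strictly increasing. The *penalty* $\rho:I\times\mathbb R\to[0,\infty)$ is continuous and satisfies:

- **(A1)** $\rho(q,t)=0$ if and only if $t=\Phi(q)$.
- **(A2)** Off the curve $t=\Phi(q)$, the function $\rho$ is $C^1$, and its partial derivatives satisfy $(t-\Phi(q))\,\rho_t>0$ and $(t-\Phi(q))\,\rho_q\le0$.

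The main examples are *slack penalties* $\rho(q,t)=\psi(\Phi(q)-t)$. Here $\Phi$ is $C^1$, and $\psi$ is continuous with $\psi(0)=0$, is $C^1$ away from $0$, and satisfies $r\psi'(r)>0$ for $r\neq0$.

### 3.2 The Model

Let $\mathcal T$ be a nonempty class of arc types. An *instance over $\mathcal T$* consists of a finite connected directed graph $(V,E)$, possibly with parallel arcs, a nomination $s\in\mathbb R^V$, and finite bounds on all flows and potentials. Each arc $e$ has a type $(I_e,\Phi_e,\rho_e)\in\mathcal T$ with $[\underline q_e,\overline q_e]\subseteq I_e$. It also has a constant *lift* $\beta_e\in\mathbb R$, which models an active element with a fixed setting. The relaxation is

$$\min\ f(q,\pi):=\sum_{e=(v,w)\in E}\rho_e(q_e,\ \pi_v-\pi_w-\beta_e)\quad\text{s.t.} \tag{3.1a}$$

$$\sum_{e\in\delta^+(v)}q_e-\sum_{e\in\delta^-(v)}q_e=s_v\qquad\forall\,v\in V, \tag{3.1b}$$

$$\underline q\le q\le\overline q,\qquad \underline\pi\le\pi\le\overline\pi. \tag{3.1c}$$

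Let $P$ be the polytope defined by (3.1b) and (3.1c). A *solution* is a zero of $f$ in $P$. An instance is *feasible* if it has a solution, and *passive* if $\beta=0$. The class $\mathcal T$ is *trap-free* if no feasible instance over $\mathcal T$ has a trap.

For $\Phi_e(q)=\alpha_eq|q|^{k_e}$ and $\psi(r)=|r|$, this is problem (7.1) of [3] with the slack variables eliminated. That model also has height factors: it uses $\pi_v-\gamma_e\pi_w$, where the $\gamma_e>0$ multiply to $1$ around every cycle. Hence there are numbers $\Gamma_v>0$ with $\Gamma_w=\gamma_e\Gamma_v$ for all arcs $e=(v,w)$. Using $\Gamma_v\pi_v$ as the potential removes the height factors and multiplies $\alpha_e$, $\beta_e$ and the slack of $e$ by $\Gamma_v$. All statements below refer to this normalization.

### 3.3 A Feasible Instance with a Trap

*Example 1.* Consider a passive network on the nodes $1,2,3,4$ with $\Phi_e(q)=\alpha_eq|q|$ and $\psi(r)=|r|$. The nomination sends $30$ units from node $1$ to node $4$. We require $\pi_1\le136$ and $\pi_4\ge100$, and all other bounds are wide.

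| arcs | parallel copies | $\alpha_e$ | $q^*_e$ | $q_e$ | $\Phi_e'(q_e)$ | $\mu_e$ |
|---|---|---|---|---|---|---|
| $(1,2)$, $(3,4)$ | 5 each | 1 | 4 | 9 | 18 | 0.9 |
| $(1,3)$, $(2,4)$ | 5 each | 5 | 2 | −3 | 30 | 0.7 |
| $(2,3)$ | 1 | 1/25 | 10 | 60 | 4.8 | 1 |

The flow $q^*$ with $\pi^*=(136,120,116,100)$ is a solution. The flow $q$ with $\pi=(136,55,181,100)$ has slack $270$ on $(2,3)$ and slack $0$ elsewhere. We claim that it is a trap.

The vector $\mu$ is a flow of value $8$ from node $1$ to node $4$. The numbers $\mu_e\Phi'_e(q_e)$ are the differences of the node values $(37.2,\,21,\,16.2,\,0)$. For a feasible direction $(\dot q,\dot\pi)$ put $\dot r_e:=\Phi_e'(q_e)\dot q_e-(\dot\pi_v-\dot\pi_w)$. By (2.1) we have $\sum_e\mu_e\dot r_e=8(\dot\pi_4-\dot\pi_1)$. So the directional derivative of $f$ is

$$8(\dot\pi_4-\dot\pi_1)+\sum_{e\ne(2,3)}\bigl(|\dot r_e|-\mu_e\dot r_e\bigr)\ \ge\ 0 .$$

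It vanishes only if $\dot\pi_1=\dot\pi_4=0$ and $\dot r_e=0$ for all $e\neq(2,3)$. Flow conservation at nodes $1$ and $4$ then gives $\dot\pi_2/18+\dot\pi_3/30=0=\dot\pi_2/30+\dot\pi_3/18$, so the direction is zero. Hence $(q,\pi)$ is a strict local minimizer of value $270$.

## 4 Characterizing the Trap-Free Penalties

We study the following condition on $\mathcal T$.

**Condition (C).** There are $a,b,c\ge0$ with $(a,b)\ne(0,0)$ such that

$$a\,x\,\rho_q(q,t)+b\,\tau\,\rho_t(q,t)+c\,x\tau\ \ge\ 0,\qquad x:=q-q^*,\quad \tau:=t-\Phi(q^*), \tag{4.1}$$

for all $(I,\Phi,\rho)\in\mathcal T$, all $q,q^*\in I$ and all $t\ne\Phi(q)$.

### 4.1 Existence of Descent Paths

**Lemma 2.** *Assume (C), and let $(q^*,\pi^*)$ be a solution of an instance over $\mathcal T$. Then every $(q,\pi)\in P$ is joined to $(q^*,\pi^*)$ by a continuous path in $P$ along which $f$ is nonincreasing.*

Proof: Put $x:=q-q^*$, $p:=\pi-\pi^*$, and $\tau_e:=p_v-p_w$ for $e=(v,w)$. Consider the path

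$$z(\theta):=(q^*+\theta^ax,\ \pi^*+\theta^bp)\in P,\qquad 0\le\theta\le1,$$

where $\theta^0:=1$. Define

$$h_e(\theta):=\rho_e\bigl(q_e^*+\theta^ax_e,\ \Phi_e(q^*_e)+\theta^b\tau_e\bigr)+\frac{c}{a+b}\,\theta^{a+b}x_e\tau_e . \tag{4.2}$$

Since $x$ is a circulation, (2.1) gives $f(z(\theta))=\sum_eh_e(\theta)$.

Let $0<\theta<1$. If the first term of (4.2) is positive, then $\theta h_e'(\theta)$ is the left-hand side of (4.1) for the increments $\theta^ax_e$ and $\theta^b\tau_e$. So it is nonnegative. If the first term is zero, then it is at its minimum, and $x_e\tau_e\ge0$ because $\Phi_e$ is increasing. In both cases the lower right Dini derivative of $h_e$ is nonnegative. As $h_e$ is continuous, it is nondecreasing.

Thus $f$ does not increase from $z(1)=(q,\pi)$ to $z(0)$. If $a,b>0$, then $z(0)=(q^*,\pi^*)$. Otherwise $z(0)$ is $(q^*,\pi)$ or $(q,\pi^*)$. We then continue along the segment to $(q^*,\pi^*)$, on which every penalty is nonincreasing by (A2). □

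### 4.2 Construction of Traps

A *sample* consists of a type in $\mathcal T$, two points $q,q^*$ in the interior of $I$, and some $t\neq\Phi(q)$, such that $x$ and $\tau$ are nonzero rational numbers. Its vector is

$$(A,B,C):=\bigl(x\rho_q(q,t),\ \tau\rho_t(q,t),\ x\tau\bigr).$$

**Lemma 3.** *If (C) fails, then there are finitely many samples and positive rational numbers $\nu_i$ with*

$$\sum_i\nu_iA_i<0,\qquad\sum_i\nu_iB_i<0,\qquad\sum_i\nu_iC_i=0. \tag{4.3}$$

Proof: Let $K$ be the convex cone generated by $(1,0,0)$, $(0,1,0)$ and the vectors of all samples. Suppose that $K\ne\mathbb R^3$. Then some linear form $(a,b,c)\ne0$ is nonnegative on $K$, and $a,b\ge0$. Samples are dense, so (4.1) holds for all arguments. Since $x\tau$ takes both signs, $(a,b)\ne(0,0)$.

If $c<0$, we may replace $c$ by $0$. For $x\tau\ge0$ this does not decrease the left-hand side of (4.1). For $x\tau<0$, the number $t-\Phi(q)$ has the sign of $\tau$, so $A,B\ge0$ by (A2). Hence (C) holds, a contradiction.

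So $K=\mathbb R^3$ contains $(-1,-1,0)$, which gives (4.3) with real $\nu_i>0$. The $C_i$ are rational. Therefore rational points are dense in the hyperplane $\sum_i\nu_iC_i=0$, and we can make the $\nu_i$ rational. □

**Lemma 4.** *If (C) fails, then some feasible instance over $\mathcal T$ has a trap. All its flow bounds lie in the interiors of the flow ranges.*

Proof: Take the samples of Lemma 3, and scale the $\nu_i$ so that all $\nu_i|C_i|$ are integers. Choose $H,X>0$ such that all $\ell_i:=H/|\tau_i|$ and $m_i:=X/|x_i|$ are integers. Let $M$ be a large integer, to be fixed below.

*The ring.* A *strand* of kind $i$ joins a *high* node to a *low* node by a path of $\ell_i$ bundles. Each bundle consists of $Mm_i$ parallel arcs of the type of sample $i$. The arcs point towards the low node if $\tau_i>0$, and towards the high node otherwise.

Take $\nu_i|C_i|$ strands of kind $i$. By (4.3), there are as many strands with $C_i>0$ as with $C_i<0$. Arrange these two sorts alternately in a ring, so that consecutive strands share a low node and a high node in turn. The ring has $\nu_iMHX$ arcs of kind $i$.

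Put $p=H$ on high nodes and $p=0$ on low nodes, and interpolate linearly along the strands. Then $p_v-p_w=\tau_i$ on every arc $(v,w)$ of kind $i$. On these arcs put $x_e:=x_i$. Each bundle then carries $MX$ units of $x$, towards the low node if $C_i>0$ and towards the high node otherwise. So $x$ is a circulation.

An arc of kind $i$ receives the reference flow $q^*_i$, the lift $-\Phi_i(q_i^*)$, and as flow bounds the numbers $q_i^*$ and $q_i^*+x_i$. The potential bounds are $0\le\pi_v\le p_v$.

*Springs.* Fix a type $(I_0,\Phi_0,\rho_0)\in\mathcal T$ and an interior point $q^\circ$ of $I_0$. A *spring* is an arc $(v,w)$ of this type with flow fixed to $q^\circ$ and with lift $-\Phi_0(q^\circ)$. Its penalty is $g(\pi_v-\pi_w)$, where $g(t):=\rho_0(q^\circ,\Phi_0(q^\circ)+t)$. The function $g$ vanishes only at $0$, and $g'(t)>0$ for $t>0$.

Fix a high node $h$, and add a spring from $h$ to every inner node of every strand. On springs put $q^*_e:=q^\circ$ and $x_e:=0$. Let $s$ be the nomination induced by $q^*$. Then $(q^*,0)$ is a solution.

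*A trap with tied high nodes.* Let $P'$ be the set of points of $P$ at which all high nodes have the same potential. We show that $z:=(q^*+x,\,p)$ is a strict local minimizer of $f$ on $P'$. All arcs have positive penalty at $z$, so $f(z)>0$ and $f$ is differentiable at $z$.

Write a point of $P'$ as $z-(\xi,\eta)$. Then $\xi$ is a circulation on the ring with $0\le\xi_e/x_e\le1$. Hence all bundles carry the same amount $\theta MX$ of $\xi$, where $\theta\ge0$, and $\theta=0$ only if $\xi=0$. Moreover $\eta\ge0$, with $\eta=0$ on low nodes and $\eta=\eta_h$ on high nodes.

The partial derivatives of the penalty are the same on all arcs of a strand, so the terms in $\eta$ telescope along each strand. The derivative of $f$ at $z$ in the direction $-(\xi,\eta)$ is therefore

$$-\theta MHX\sum_i\nu_iA_i\;-\;\eta_h\Bigl(MX\sum_i\nu_iB_i+\sum_{v\text{ inner}}g'(H-p_v)\Bigr)\;+\;\sum_{v\text{ inner}}\eta_v\,g'(H-p_v).$$

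By (4.3), we can fix $M$ so large that the bracket is negative. Then the derivative is positive for every $(\xi,\eta)\ne0$. As $P'$ is a polytope, $z$ is a strict local minimizer, and hence a trap on $P'$.

*Removing the ties.* Add $N$ springs from $h$ to each other high node, and adjust the nomination for their fixed flows. The instance remains feasible. Its polytope is a copy of $P$, and its objective is

$$f_N=f+N\sum_{v\text{ high}}g(\pi_h-\pi_v).$$

Let $R_N:P\to P'$ set all high potentials to $\pi_h$. Assumption 1 of Lemma 1 holds with $z_N=z$. If $f_N(u_N)$ is bounded, then $u_N-R_N(u_N)\to0$, which gives assumption 2. So the instance has a trap for large $N$. □

The next lemma shows that these traps are not caused by lifts or by fixed variables.

**Lemma 5.** *If (C) fails, then some passive instance over $\mathcal T$ has both a trap and a solution that satisfies all bounds strictly.*

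Proof: Start from the instance of Lemma 4, with a solution $(q^*,\pi^*)$ and a trap $z$. The image under $\Phi_0$ of the interior of $I_0$ is an open interval. So every lift is a finite sum of terms $\sigma\Phi_0(q_1)$, with $\sigma=\pm1$ and $q_1$ in the interior of $I_0$. We remove these terms one at a time.

Let $e=(v,w)$. Insert a new node $v'$, and replace $e$ by an arc $(v,v')$ with the same type and bounds and with lift $\beta_e-\sigma\Phi_0(q_1)$. Add $N$ arcs of type $(I_0,\Phi_0,\rho_0)$ without lift, from $v'$ to $w$ if $\sigma=1$ and from $w$ to $v'$ otherwise. Their flow bounds are $q_1\pm(\overline q_e-\underline q_e)/N$, which lie in the interior of $I_0$ for large $N$. Put $s_{v'}:=\sigma Nq_1-q_e^*$, and subtract this number from $s_w$. Give $\pi_{v'}$ wide bounds that do not depend on $N$.

Forgetting the new variables maps the new polytope into the old one, and we call this map $R_N$. Conversely, an old point extends to a new one: put the flow $q_N:=q_1+\sigma(q_e-q_e^*)/N$ on each new arc, and set $\pi_{v'}:=\pi_w+\sigma\Phi_0(q_N)$. The $N$ new arcs then have penalty zero. The extension of $(q^*,\pi^*)$ is a solution, and the extensions of $z$ satisfy assumption 1 of Lemma 1.

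If the new objective stays bounded along a sequence, then one of the $N$ new arcs has penalty $O(1/N)$. By (A1) and compactness, $\pi_{v'}-\pi_w\to\sigma\Phi_0(q_1)$. So the penalty of $(v,v')$ converges to that of $e$, and assumption 2 holds. Hence a trap persists for large $N$. Finitely many such steps give a passive instance.

Finally, widen all bounds by $1/N$. For large $N$ the flow bounds remain in the flow ranges. Lemma 1 applies with $z_N$ the current trap and $R_N$ the Euclidean projection onto the previous polytope, because limit points of the widened polytopes lie in the previous one. The previous solution satisfies the new bounds strictly. □

### 4.3 The Criterion

**Theorem 1.** *For a nonempty class $\mathcal T$ of arc types the following statements are equivalent.*

1. *$\mathcal T$ is trap-free.*
2. *No passive instance over $\mathcal T$ with a solution that satisfies all bounds strictly has a trap.*
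3. *In every feasible instance over $\mathcal T$, every point of $P$ is joined to a solution by a continuous path in $P$ along which $f$ is nonincreasing.*
4. *Condition (C) holds.*

Proof: The implications $3\Rightarrow1\Rightarrow2$ follow from the definitions. Lemma 5 gives $2\Rightarrow4$, and Lemma 2 gives $4\Rightarrow3$. □

For a slack penalty, inequality (4.1) reads

$$\psi'(r)\bigl(a\,\Phi'(q)\,x-b\,\tau\bigr)+c\,x\tau\ge0,\qquad r=\Phi(q)-\Phi(q^*)-\tau\ne0. \tag{4.4}$$

## 5 Power Laws with Arbitrary Flow Ranges

### 5.1 An Inequality for a Single Pipe

For $\Phi(q)=\alpha q|q|^k$ with $\alpha>0$ we define

$$D(q,x,y):=xy\,\Phi'(q)+(y-x)\bigl(\Phi(y)-\Phi(q)+\Phi(q-x)\bigr). \tag{5.1}$$

**Lemma 6.** *Let $0<k\le2$. Then $D(q,x,y)\ge0$ for all $q,x,y\in\mathbb R$. Equality implies that $x=y=0$, or $q=0$, or $k=2$ and $q=3x/4$.*

Proof: We have

$$D(0,x,y)=(y-x)(\Phi(y)-\Phi(x)),\quad D(q,0,y)=y\Phi(y),\quad D(q,x,0)=x(\Phi(q)-\Phi(q-x)).$$

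This settles the cases in which a variable vanishes. The function $D$ is homogeneous and invariant under a simultaneous change of all signs. So we may assume $\alpha=1$, $|q|=1$, $x>0$ and $y\neq0$. Put

$$G(y):=\int_0^y|\xi|^k\,\mathrm d\xi,\qquad S:=\int_{q-x}^q|\xi|^k\,\mathrm d\xi .$$

Then $D/(k+1)=xy+(y-x)(G(y)-S)$. We distinguish three cases.

**Case 1, $y\ge x$.** Let $\delta:=y-x$. Since $|q|=1$, we have $S\le\int_0^x(1+\xi)^k\,\mathrm d\xi$. If $\delta\ge1$, then $G(y)\ge\int_0^x(\delta+\xi)^k\,\mathrm d\xi\ge S$, so $D>0$.

Let $\delta<1$. For $\xi>0$ the difference $(1+\xi)^k-\xi^k$ increases with $k$, so it is at most $1+2\xi$. Hence $S-G(y)\le S-G(x)\le x+x^2$. It follows that $\delta(S-G(y))<\delta x+x^2=xy$, so $D>0$.

**Case 2, $0<y<x$.** Let $\delta:=x-y$. For both signs of $q$ we have $S\ge G(\max\{x-1,0\})$. If $\delta\ge1$, this gives $S\ge G(y)$, so $D>0$. If $\delta<1$, we use

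$$G(y)-S\le G(y)-G(\max\{y-1,0\})\le\min\{y,1\}\,y^k\le y+y^2 .$$

It follows that $\delta(G(y)-S)<\delta y+y^2=xy$, so $D>0$.

**Case 3, $y=-u<0$.** Here we have to show

$$G(u)+S\ge\frac{ux}{u+x}. \tag{5.2}$$

If $q=-1$, then $S\ge x$, and (5.2) is strict.

Let $q=1$, and assume first that $u\le1$ and $x\le2$. Then $|\xi|^k\ge\xi^2$ on both intervals of integration. Hence $3(G(u)+S)\ge u^3+x^3-3x^2+3x$, strictly if $k<2$. Now (5.2) follows from the identity

$$(u+x)(u^3+x^3-3x^2+3x)-3ux=3x^2\Bigl(1-\frac{u+x}2\Bigr)^2+(u+x)^2\Bigl(u-\frac x2\Bigr)^2 .$$

Both squares vanish only for $u=2/3$ and $x=4/3$, and then $q=3x/4$.

If $u$ grows beyond $1$ or $x$ grows beyond $2$, the left-hand side of (5.2) grows at a rate of at least $1$. The right-hand side grows at a rate below $1$. So (5.2) is strict in the remaining range. □

### 5.2 Existence and Uniqueness of the Penalty

**Theorem 2.** *Let each type $T\in\mathcal T$ have the flow range $\mathbb R$, a law $\Phi_T(q)=\alpha_Tq|q|^{k_T}$ with $\alpha_T,k_T>0$, and a slack penalty $\psi_T$. Then $\mathcal T$ is trap-free if and only if all $k_T\le2$ and there is a constant $\kappa>0$ such that, for all $T$,*

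$$\psi_T(r)=\kappa\,\frac{k_T+1}{k_T+2}\,\alpha_T^{-1/(k_T+1)}\,|r|^{(k_T+2)/(k_T+1)}. \tag{5.3}$$

*In this case $f$ decreases strictly along the segment from any non-solution in $P$ to any solution. In particular, every local minimizer of a feasible instance is a solution.*

Proof: Equation (5.3) says that $\psi_T'=\kappa\Phi_T^{-1}$. We omit the index $T$.

*Necessity.* By Theorem 1, inequality (4.4) holds with multipliers $a,b,c$ common to all types. Take $q=0$ and $x\ne0$. Since $\Phi'(0)=0$, we obtain

$$\tau\,\bigl(cx-b\,\psi'(\Phi(x)-\tau)\bigr)\ge0$$

for all small $\tau$ of either sign. Hence $b\,\psi'(\Phi(x))=cx$.

If $b=0$, then $c=0$ and $a>0$. Then (4.4) would require $\psi'(r)\Phi'(q)x\ge0$ for both signs of $r$, which is impossible. So $b>0$. This gives $c>0$, and (5.3) holds with $\kappa=c/b$.

Write $r=\Phi(y)$. After division by $c$, inequality (4.4) becomes

$$\frac ab\,xy\,\Phi'(q)+(x-y)\tau\ge0,\qquad\tau=\Phi(q)-\Phi(q-x)-\Phi(y). \tag{5.4}$$

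Choose $q=-\varepsilon$, $x=1$ and $y=1+\varepsilon/2$, and let $\varepsilon\downarrow0$. Then $\tau=\alpha(k+1)\varepsilon/2+o(\varepsilon)$. The left-hand side of (5.4) is $O(\varepsilon^k)-\alpha(k+1)\varepsilon^2/4+o(\varepsilon^2)$. If $k>2$, this is negative for small $\varepsilon$. Hence $k\le2$.

*Sufficiency.* For $a=b=1$ and $c=\kappa$, the left-hand side of (4.4) equals $\kappa D(q,x,y)$. So (C) holds by Lemma 6.

The path $z(\theta)$ of Lemma 2 is now a segment, and $f$ is $C^1$. Let $\Phi_e(y_e(\theta))$ be the slack of $e$ at $z(\theta)$, and let $D_e$ be the function (5.1) for $\Phi_e$. Differentiating (4.2) gives

$$\theta\,\frac{\mathrm d}{\mathrm d\theta}f(z(\theta))=\kappa\sum_{e\in E}D_e\bigl(q_e^*+\theta x_e,\ \theta x_e,\ y_e(\theta)\bigr). \tag{5.5}$$

If some $x_e\ne0$, then by Lemma 6 its term is positive for all but at most two values of $\theta>0$. So $f(z(\theta))$ is strictly increasing. If $x=0$, then $f(z(\theta))=\sum_e\psi_e(-\theta\tau_e)$. This is strictly increasing unless all $\tau_e$ vanish, in which case $z(1)$ is a solution. □

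For gas networks the resulting objective is, up to a constant factor,

$$\sum_{e=(v,w)\in E}\frac{1}{\sqrt{\alpha_e}}\,\bigl|\alpha_eq_e|q_e|+\beta_e-(\pi_v-\pi_w)\bigr|^{3/2}.$$

It is not convex on $P$ in general. For two parallel passive pipes with $\alpha_e=1$, flows $1\pm\xi$ and a potential difference $t>2$, its second derivative in $\xi$ at $\xi=0$ is negative.

### 5.3 Interpretation of KKT Points

Local solvers usually return KKT points, so the following consequence is the one that matters for pruning.

**Corollary 1.** *Consider an instance with laws $\alpha_eq|q|^{k_e}$, $0<k_e<2$, and the penalties (5.3). If some arc has both nonzero flow and nonzero slack at a KKT point of (3.1), then the instance is infeasible.*

Proof: Suppose that a solution exists, and let $z(1)$ be the KKT point. By Lemma 6, the right-hand side of (5.5) is positive at $\theta=1$. So the direction towards the solution is a feasible direction with negative derivative. This contradicts the KKT conditions. □

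## 6 Absolute and Squared Slacks

### 6.1 The Sum of Absolute Slacks

By Theorem 2, the objective of [3] is not trap-free for arbitrary flow ranges. It becomes trap-free when the flow directions are fixed and the ranges are narrow enough.

**Theorem 3.** *Let each type in $\mathcal T$ have a flow range $[L,U]$ with $0\le L<U<\infty$, a law $\Phi(q)=\alpha q^{k+1}$ with $\alpha>0$ and $0<k\le1$, and a penalty $\psi(r)=\omega|r|$ with $\omega>0$. All five parameters may depend on the type. Then $\mathcal T$ is trap-free if and only if*

$$\sup_{\mathcal T}\ \frac{\omega k}{2L}\ \le\ \inf_{\mathcal T}\ \frac{\omega}{U-L}, \tag{6.1}$$

*where the left-hand side is $\infty$ if some $L=0$. In this case every local minimizer of a feasible instance is a solution.*

Proof: Put $d:=\Phi(q)-\Phi(q^*)$ and $\sigma:=\operatorname{sign}r$. As $\tau=d-r$, the left-hand side of (4.4) equals

$$\omega\sigma\bigl(a\Phi'(q)x-bd\bigr)+c\,xd+(\omega b-c\,\sigma x)\,|r|. \tag{6.2}$$

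This is nonnegative for all $r\neq0$ if and only if

$$c\,|x|\le\omega b\qquad\text{and}\qquad\omega\,\bigl|a\Phi'(q)x-bd\bigr|\le c\,xd. \tag{6.3}$$

*Necessity.* Assume (C). If $b=0$, then (6.3) gives $c=0$ and $a=0$, which is excluded. So we may take $b=1$. The first inequality of (6.3) gives $c\le\omega/(U-L)$.

In the second inequality, fix $q>0$ and let $q^*\to q$. The terms of first order in $x$ give $a=1$. The terms of second order give $\omega\Phi''(q)/2\le c\,\Phi'(q)$, that is, $c\ge\omega k/(2q)$. Letting $q\downarrow L$ proves (6.1).

*Sufficiency.* Let $a=b=1$, and choose $c$ between the two sides of (6.1). The first inequality of (6.3) is clear. For the second, let $J$ be the interval between $q^*$ and $q$. Then

$$\Phi'(q)x-d=\int_J\Phi''(\xi)\,|\xi-q^*|\,\mathrm d\xi\ \ge0,\qquad \Phi''\le\frac kL\,\Phi'\ \text{ on }J .$$

We use Chebyshev's integral inequality: for two oppositely monotone functions, the mean of the product is at most the product of the means.

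If $q>q^*$, we apply it to $\Phi''$, which is nonincreasing because $k\le1$, and to $|\xi-q^*|$. Afterwards we use $\Phi''\le(k/L)\Phi'$. If $q<q^*$, we use this bound first, and then apply the inequality to the increasing function $\Phi'$ and to $|\xi-q^*|$. In both cases

$$\Phi'(q)x-d\ \le\ \frac kL\cdot\frac{|x|}2\int_J\Phi'(\xi)\,\mathrm d\xi\ =\ \frac{k}{2L}\,xd\ \le\ \frac c\omega\,xd .$$

So (C) holds.

For the last claim, consider the segment $z(\theta)$ of Lemma 2 with $f(z(1))>0$. Some arc $e$ has nonzero slack for all $\theta$ near $1$. For $\theta<1$ we have $c|\theta x_e|<\omega_e$, so (6.2) is positive for this arc. Thus $h_e$ is strictly increasing near $1$, while all other functions (4.2) are nondecreasing. So $z(1)$ is not a local minimizer. □

Suppose that all arcs have unit weights, a common exponent $k$ and a common flow range $[L,U]$. Then (6.1) reads

$$U\le\Bigl(1+\frac2k\Bigr)L ,$$

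whatever the resistances $\alpha_e$ are. The factor is $3$ for gas and about $3.35$ for water. If it is exceeded, Theorem 1 gives a strictly feasible passive network of identical pipes that has a trap.

For individual ranges $[L_e,U_e]$ with $L_e>0$, one can choose the weights $\omega_e=L_e/k_e$. Then (6.1) only asks for $U_e\le(1+2/k_e)L_e$ on each arc separately.

### 6.2 The Sum of Squared Slacks

**Theorem 4.** *Let $0<\lambda\le\Lambda$. Let $\mathcal T$ consist of all types with flow range $\mathbb R$, a $C^1$ law with $\lambda\le\Phi'\le\Lambda$, and the penalty $\psi(r)=r^2/2$. Then $\mathcal T$ is trap-free if and only if $\Lambda\le9\lambda$.*

Proof: For $x=0$, inequality (4.4) reads $b\tau^2\ge0$. For $x\ne0$, let $\varphi:=\Phi'(q)$, and let $\chi:=(\Phi(q)-\Phi(q^*))/x$ be the secant slope. Then (4.4) becomes

$$a\varphi\chi\,x^2-(a\varphi+b\chi-c)\,x\tau+b\,\tau^2\ge0 .$$

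This holds for all $\tau$ if and only if $|a\varphi+b\chi-c|\le2\sqrt{ab\varphi\chi}$, that is,

$$\bigl|\sqrt{a\varphi}-\sqrt{b\chi}\bigr|\ \le\ \sqrt c\ \le\ \sqrt{a\varphi}+\sqrt{b\chi}. \tag{6.4}$$

The pairs $(\varphi,\chi)$ that occur in $\mathcal T$ are dense in $[\lambda,\Lambda]^2$. So (C) is equivalent to (6.4) on this whole square.

If $\Lambda\le9\lambda$, then $a=b=1$ and $c=4\lambda$ satisfy (6.4). Conversely, assume (6.4). By symmetry we may take $a\le b$, so that $b>0$. The pairs $(\lambda,\Lambda)$ and $(\lambda,\lambda)$ give

$$\sqrt{b\Lambda}-\sqrt{a\lambda}\le\sqrt c\le\sqrt{a\lambda}+\sqrt{b\lambda}.$$

Hence $\sqrt\Lambda\le(1+2\sqrt{a/b})\sqrt\lambda\le3\sqrt\lambda$. Theorem 1 completes the proof. □

## 7 Conclusions

Nonconvexity alone does not prevent the relaxation of the coupling constraints from certifying infeasibility. Whether it has traps on feasible networks is decided by condition (C), which involves one arc at a time. For gas networks with arbitrary flow ranges, the sum of absolute slacks fails this test. The sum of the terms $|\Delta_e|^{3/2}/\sqrt{\alpha_e}$ passes it, and its positive multiples are the only slack penalties that do.

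Our results concern the verdict of a local solver. They do not show that it finds the smallest penalty of an infeasible instance, and we have not tested running times. The negative statements concern the class of all networks, so a penalty that violates (C) may still be trap-free on a particular graph. Active elements with continuously variable settings are not covered.
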